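# Low-Noise Capacity Bounds for Band-Limited WDM Fiber Links with Tapered Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramping the signal power up after the transmitter and down before the receiver changes how the peak WDM rate scales with distance. We prove this for the scalar stochastic nonlinear Schrödinger equation, confined to a fully loaded WDM band, with quantum-limited distributed gain and separate receivers. Let $\nu$ be the normalized photon energy and $L$ the normalized length. For large $L$ up to about $\nu^{-1/9}$, every channel achieves $\frac23\log(1/\nu)-O(1)$, independently of $L$. On the customary flat-power link, with Gaussian codebooks and no larger peak power, every receiver falls short of this by a multiple of $\log L$. The bounds are asymptotic and their constants are not evaluated.

## 1. Introduction

Capacity estimates for wavelength-division multiplexed (WDM) links usually assume that each receiver sees only its own channel, so that nonlinear interference from the other channels is random [1]. Dar, Shtaif and Feder [2] observed that much of this interference is slowly varying phase noise. Tracking it gained about 0.7 bit/s/Hz, or almost a doubling of distance. Later bounds exploit the frequency dependence of the phase noise [3], memory in the residual noise [4], and sequence selection [5]. They add fractions of a bit and are evaluated by simulation. Analytical rates are known for simplified interference models [6], and $\log(1+\mathrm{SNR})$ is an upper bound [7,8].

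The benchmark link in [1–4] has perfectly distributed amplification, so its power profile $f(z)$ is flat. The triangular phase autocorrelation found in [2] suggests that this is not the best choice. The triangle is the autocorrelation $\int f(z)f(z+s)\,dz$ of a rectangle. For a general profile, the slope at $s=0^+$ is $-[f(0)^2+f(L)^2]/2$. The fast fluctuations, which are the costly ones to track, are thus set by the power at the two ends, whereas amplifier noise accumulates along the whole link. The special role of the ends is known from soliton collisions [9] and from the pulse-collision picture [10]. Nonuniform profiles have given gains of a fraction of a decibel in simulation [11].

We construct a link whose power is low only near its ends, and prove that all channels simultaneously achieve

$$
\min\Big\{\tfrac23\log\tfrac1\nu,\ \ \tfrac45\log\tfrac1\nu-\tfrac65\log L-\tfrac45\log\log L\Big\}-O(1). \tag{1}
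$$

This holds in the band-limited model of Section 2, for large $L\le\nu^{-\chi}$ with any fixed $\chi<2/3$. The customary scaling of the peak rate is $\frac23\log(1/\nu)-\log L$. The proof controls all perturbation orders, four-wave mixing and signal–noise interaction. We also prove an upper bound showing that, with Gaussian codebooks and no larger peak power, no receiver on the flat link reproduces the first branch of (1). We know of no published bound with these scalings.

## 2. Channel capacity with a tapered power profile

**The model.** There are $K\ge2$ adjacent channels of bandwidth $1/T$, with one polarization and launch power $P$ per channel. The field is confined to the total band throughout propagation, as by ideal distributed filtering. Distance is measured in units of $L_0=T^2/(4\pi^2|\beta_2|)$, and $\alpha>0$ is the loss in these units. With $E_{\rm ph}$ the photon energy, put

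$$
\varepsilon=\gamma PL_0,\qquad \nu=\gamma L_0E_{\rm ph}/T .
$$

A local gain $g(z)\ge0$ produces the power $Pf(z)$, where $f'=(g-\alpha)f$. We take $f(0)=f(L)=1$.

Frames are periodic and contain $n$ symbols per channel. We require $n\ge L$, and all bounds are uniform as $n\to\infty$. The frequencies form a grid $\mathcal B$ of $Kn$ points with spacing $1/n$. The channel of interest occupies the $n$ points of $\mathcal S=\mathcal B\cap(-\frac12,\frac12)$. After dispersion and the power profile are factored out, the Fourier amplitudes obey

$$
du_k=\frac{i\varepsilon f(z)}{n}\sum_{a,b}e^{iabz}\,u_{k+a}u_{k+b}\bar u_{k+a+b}\,dz+dw_k,\qquad
\mathbb E|dw_k|^2=\frac\nu\varepsilon\,\frac{g}{f}\,dz . \tag{2}
$$

All indices of $u$ lie in $\mathcal B$. The $w_k$ are independent circular Brownian motions representing quantum-limited amplification. The opposite sign of dispersion amounts to reversing the sign of the cubic term, which affects nothing below.

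Detection adds circular Gaussian noise of variance $\nu/\varepsilon$, or one photon per mode, so lowering the received power is not free. The total noise variance is

$$
\sigma^2=\frac1{\mathrm{SNR}}=\frac{\nu N}{\varepsilon},\qquad N=1+\alpha\int_0^L\frac{dz}{f(z)} .
$$

The inputs $u_k(0)$ are independent standard complex Gaussians. Let $x$ and $y$ be the input and output on $\mathcal S$. The rate $R=I(x;y)/n$ is achievable by coding over frames, and the corresponding rates of all $K$ channels are achievable together. Logarithms are natural.

**The two links.** Put $\Lambda=\alpha L\ge16$. The *flat* link has $f=1$ and $N=1+\Lambda$. For the *tapered* link, let $\zeta=\alpha\min(z,L-z)$ and

$$
f=\begin{cases}
1+\zeta^2,&\zeta\le\sqrt\Lambda,\\
1+2\Lambda-(2\sqrt\Lambda-\zeta)^2,&\sqrt\Lambda\le\zeta\le2\sqrt\Lambda,\\
1+2\Lambda,&\zeta\ge2\sqrt\Lambda .
\end{cases} \tag{3}
$$

Here $|f'|\le\alpha f$, so the gain stays between $0$ and $2\alpha$. Also $1\le N\le2+\pi$, since the two outer pieces contribute at most $\pi$ to $\alpha\int dz/f$ and the rest at most $1$.

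On both links the peak power $\mu=\varepsilon\max f$ is of order $\nu L\,\mathrm{SNR}$. At a given SNR, the tapered link has end power smaller by a factor of order $L$.

Both profiles are continuously differentiable and piecewise quadratic, with $f'=0$ at the ends. Three integrations by parts give

$$
\hat f(\kappa):=\int_0^Lf(z)e^{i\kappa z}dz=\sum_{j}e^{i\kappa z_j}\Big(\frac{c_j}{\kappa}+\frac{c_j'}{\kappa^3}\Big). \tag{4}
$$

The sum runs over at most six knots $z_j$, including the endpoints. The coefficients do not depend on $L$, although the tapered profile has height of order $L$.

Fix $0<\chi<2/3$. The constants $c,C,L_*>0$ depend only on $K,\alpha,\chi$, and $C_d$ may also depend on $d$. Define

$$
S_1=\nu^{-2/3},\qquad S_2=(\nu L^{3/2}\log L)^{-4/5},\qquad S_*=\min(S_1,S_2).
$$

Throughout, the link is flat or tapered, $L_*$ is sufficiently large, and

$$
L_*\le L\le\nu^{-\chi},\qquad 1\le\mathrm{SNR}\le11S_2 . \tag{5}
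$$

**The field stays Gaussian.** Set

$$
v(z)=1+\frac\nu\varepsilon\int_0^z\frac gf,\qquad
\xi(z)=v(z)^{-1/2}\exp\Big(-2iK\varepsilon\int_0^zfv\Big)u(z).
$$

Note that $1\le v\le1+\sigma^2\le2$. Introduce the Wick product

$$
:\!\xi_p\xi_q\bar\xi_r\!:\;=\xi_p\xi_q\bar\xi_r-1_{p=r}\,\xi_q-1_{q=r}\,\xi_p .
$$

For a kernel satisfying $\Gamma(-\kappa)=\overline{\Gamma(\kappa)}$, define

$$
\Phi^\Gamma_k=\frac in\sum_{a,b}\Gamma(ab):\!\xi_{k+a}\xi_{k+b}\bar\xi_{k+a+b}\!:,\qquad
A^\Gamma=\sum_k\big(\Phi_k^\Gamma D_k+\overline{\Phi_k^\Gamma}\,\bar D_k\big),
$$

where $D_k=\partial/\partial\xi_k$ and $\bar D_k=\partial/\partial\bar\xi_k$. With $\Gamma_z(\kappa)=\varepsilon f(z)v(z)e^{i\kappa z}$, and after a phase rotation of $w$, Eq. (2) becomes

$$
d\xi=\Phi^{\Gamma_z}(\xi)\,dz-\frac{v'}{2v}\,\xi\,dz+\frac{dw}{\sqrt v}. \tag{6}
$$

The first term is Hamiltonian and conserves $\sum|\xi_k|^2$, so it causes no blow-up and preserves the standard Gaussian law. The other two terms form an Ornstein–Uhlenbeck process with the same stationary law. Hence $\xi(z)$ is exactly standard Gaussian at every $z$.

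For scalar random variables, $\|\cdot\|$ denotes the root mean square. For a polynomial $F$ in $\xi,\bar\xi$, it is taken under the Gaussian law. Orthogonality of Wick products [12] gives

$$
\Big\|\sum_{a,b}\beta_{ab}:\!\xi_{k+a}\xi_{k+b}\bar\xi_{k+a+b}\!:\Big\|^2\le2\sum_{a,b}|\beta_{ab}|^2 . \tag{7}
$$

We now use the invariant law to control the perturbation remainder, as Lukkarinen and Spohn did in a different setting [13]. The first step is a creation–annihilation estimate of the kind used in [14].

**Lemma 1.** *Let $|\Gamma|_n^2=n^{-2}\sum|\Gamma(ab)|^2$, summed over $a,b\in\mathbb Z/n$ with $|a|,|b|<K$. If $\deg F\le d$, then $\deg A^\Gamma F\le d+2$ and $\|A^\Gamma F\|\le C_d|\Gamma|_n\|F\|$.*

*Proof.* Gaussian integration by parts gives $\xi_k=D_k^*+\bar D_k$ and $\bar\xi_k=\bar D_k^*+D_k$. Multiplication by a Wick product is the corresponding product of these operators with all adjoints placed on the left [12]. We denote this ordering by colons too.

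Write $p=k+a$, $q=k+b$, $r=k+a+b$, so that $ab=pq-kr$. Exchanging $(p,q)$ with $(k,r)$ in the conjugate half of $A^\Gamma$ gives

$$
A^\Gamma=\frac in\sum_{p+q=k+r}\Gamma(pq-kr):\!(D_p^*D_k-\bar D_k^*\bar D_p)(D_q^*+\bar D_q)(\bar D_r^*+D_r)\!: .
$$

Of the eight terms, $D_p^*\bar D_r^*D_k\bar D_q$ and $-\bar D_k^*D_q^*\bar D_pD_r$ cancel under $(p,k)\leftrightarrow(q,r)$.

View the coefficients of each remaining term as a matrix from the unstarred indices to the starred ones. Four terms separate one index from the other three, and their matrices are block diagonal with blocks labeled by that index. The last two separate $(p,q)$ from $(k,r)$, and their blocks are labeled by $p+q$. Within a block, $(a,b)$ determines all four indices. Every block therefore has Hilbert–Schmidt norm at most $|\Gamma|_n$, which bounds the operator norm of the matrix.

The number operator $\mathcal N=\sum_k(D_k^*D_k+\bar D_k^*\bar D_k)$ is at most $d$ on polynomials of degree at most $d$. Pair each term with a polynomial $G$ of degree at most $d+2$, and move the adjoints onto $G$. Cauchy–Schwarz bounds the pairing by $(d+2)^2|\Gamma|_n\|F\|\|G\|$. Take $G=A^\Gamma F$. ∎

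Suppose $\Gamma(\kappa)=\int_I\psi(z)e^{i\kappa z}dz$, where $I\subset[0,L]$ is an interval and $\psi$ is real, with supremum norm and total variation at most $M$. Then $|\Gamma(\kappa)|\le3M\min(|I|,1/|\kappa|)$. Treat the terms with $ab=0$ separately and compare the others with an integral. Since $n\ge L$,

$$
|\Gamma|_n^2\le CM^2\Big(\frac{|I|^2}{n}+\int_0^K\min\Big(K|I|^2,\frac{2|I|}{b}\Big)db\Big)\le CM^2|I|\log L . \tag{8}
$$

**Accuracy of the first-order term.** Let $Y$ be the detected field on all of $\mathcal B$, normalized like $\xi(L)$. Rescaling does not change mutual information, so we take $y=Y|_{\mathcal S}$. Put $\Phi=\Phi^{\varepsilon\hat f}$.

**Lemma 2.** *Under (5), $Y_k=\xi_k(0)+\Phi_k(\xi(0))+e_k$ for every $k\in\mathcal B$, where*

$$
\|e_k\|\le\sigma_e:=\sigma\,(1+C\sigma+C\,\mathrm{SNR}/S_2).
$$

*Proof.* For $I=[s,t]$, write $A_z=A^{\Gamma_z}$, $A_I=\int_IA_z\,dz$ and $\Delta_IF=F(\xi(t))-F(\xi(s))$. Set

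$$
\omega(I)=\mu^2|I|\log L+v(t)-v(s),\qquad \delta=\mu L^{1/2}(\log L)^{3/2}.
$$

The function $\omega$ is additive over intervals. With $\eta=(1/\chi-3/2)/6>0$, the relation $\mu\le C\nu L\,\mathrm{SNR}$ and (5) imply

$$
\delta\le CL^{-\eta}\,\mathrm{SNR}/S_2,\qquad \mu^2L\log^2L\le C\sigma\,(\mathrm{SNR}/S_2)^{5/2}. \tag{9}
$$

For $\deg F\le d$, Lemma 1 and (8) give

$$
\|A_zF\|\le C_d\mu\|F\|,\qquad \|A_IF\|\le C_d\mu\sqrt{|I|\log L}\,\|F\|. \tag{10}
$$

Itô's formula reads

$$
\Delta_IF=(A_IF)(\xi(s))+\mathcal R_IF+\mathcal M_IF,\qquad
\mathcal R_IF=\int_I\Delta_{[s,z]}(A_zF)\,dz. \tag{11}
$$

Here $\mathcal M_IF$ is the sum of the drift $-\int_I(v'/2v)\,\mathcal NF\,dz$ and a martingale increment of variance at most $d\,(v(t)-v(s))\|F\|^2$. Thus $\|\mathcal M_IF\|\le C_d\sqrt{\omega(I)}\|F\|$.

Let $m_d$ be the least constant such that $\|\Delta_IF\|\le m_d\sqrt{\omega(I)}\|F\|$ for all $I$ and all $F$ of degree at most $d$. Gaussian invariance and the first bound in (10) give the crude estimate $m_d\le C_d\sqrt L$.

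We improve it by bisection, as in Young's theory of integration [15]. If $I'$ and $I''$ are the first and second halves of $I$, then

$$
\mathcal R_IF=\mathcal R_{I'}F+\mathcal R_{I''}F+\Delta_{I'}(A_{I''}F).
$$

Apply this identity through $\lceil\log_2L\rceil$ generations. By (10), the last term for an interval $J$ has norm at most

$$
C_d\,m_{d+2}\sqrt{\omega(J)}\;\mu\sqrt{|J|\log L}\,\|F\| .
$$

The same bound holds for $\mathcal R_JF$ in the final generation, where $|J|\le1$. Sum within each generation by Cauchy–Schwarz, and then over generations. The result is

$$
\|\mathcal R_IF\|\le C_d\,\delta\,m_{d+2}\sqrt{\omega(I)}\,\|F\| . \tag{12}
$$

Equations (10)–(12) give $m_d\le C_d(1+\delta m_{d+2})$. Iterating $j=\lceil1/(2\eta)\rceil$ times and using (9), we get $m_3\le C(1+\delta^j\sqrt L)\le C$.

Now take $F=\xi_k$ and $I=[0,L]$. There are four contributions to $e_k$.

- The martingale and the independent detection noise have total variance at most $\sigma^2$.
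- The drift has norm at most $\sigma^2/2$.
- The difference $A_I\xi_k-\Phi_k$ corresponds to $\psi=\varepsilon f(v-1)$. By (7) and (8), its norm is at most $C\delta\sigma^2$.
- By (12) and (9), $\|\mathcal R_I\xi_k\|\le C(\mu^2L\log^2L+\delta\sigma)\le C\sigma\,\mathrm{SNR}/S_2$.

Adding them proves the lemma. ∎

**The interference is concentrated in few directions.** For $k\in\mathcal S$, let $\Psi_k$ consist of the terms of $\Phi_k(\xi(0))$ having at least one index outside $\mathcal S$. The other terms are functions of $x$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $Q=\mathbb E[\Psi\Psi^*\mid x]$.

**Lemma 3.** $\mathbb E\lambda_i\le C\varepsilon^2(n/i)^{37}$ *for* $1\le i\le n$.

This bound involves the end power $\varepsilon$, and neither the peak power nor the length.

*Proof.* Fix $t\in[1/n,1/4]$ and put $\rho=t^3$. We construct a subspace $V_t(x)\subset\mathbb C^{\mathcal S}$ with

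$$
\dim V_t(x)\le C_1tn,\qquad \mathbb E\operatorname{dist}(\Psi,V_t(x))^2\le Cn\varepsilon^2t^{-36}. \tag{13}
$$

First include the at most $2tn+2$ coordinate vectors with $|k|>\frac12-t$. It remains to approximate $\Psi_k$ for $|k|\le\frac12-t$.

If $|a|,|b|>\rho$, then $|\hat f(ab)|\le C\rho^{-6}$ by (4). By (7), these terms together have mean square at most $C\varepsilon^2t^{-36}$.

If $|a|\le\rho$, then $k+a\in\mathcal S$. Put $m=k+b$. The term belongs to $\Psi$ exactly when $m$ and $m+a$ lie in $\mathcal B$ but are not both in $\mathcal S$. This defines a set $\mathcal B_a$ of values of $m$ that does not depend on $k$. For $m\in\mathcal B_a$,

$$
|m|\ge\tfrac12-\rho,\qquad |b|\ge t-\rho>\rho,\qquad |k/m|\le1-t .
$$

The cases $|a|\le\rho$ and $|b|\le\rho$ are therefore disjoint. By symmetry their total is

$$
\frac{2i\varepsilon}{n}\sum_{|a|\le\rho}x_{k+a}\sum_{m\in\mathcal B_a}\hat f\big(a(m-k)\big)\big(\xi_m\bar\xi_{m+a}-1_{a=0}\big), \tag{14}
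$$

with $\xi$ evaluated at $z=0$. The part with $a=0$ is a scalar multiple of $x$.

For $a\ne0$, insert (4) and expand $(m-k)^{-1}$ and $(m-k)^{-3}$ in powers of $k/m$. Keep the powers below $r_a=\lceil(6/t)\log(1/|a|)\rceil$. The error in $\hat f$ is at most

$$
C|a|^{-3}\sum_{r\ge r_a}(r+1)^2e^{-tr}\le C|a|^{-3}t^{-3}e^{-tr_a/2}\le Ct^{-3}.
$$

By (7), truncation changes (14) by at most $C\varepsilon^2t^{-6}$ in mean square.

Whatever the other channels transmit, the truncated sum is a linear combination of $x$ and the vectors

$$
\big(x_{k+a}\,k^r\,e^{-iakz_j}\big)_{|k|\le1/2-t},\qquad 0<|a|\le\rho,\quad 0\le r<r_a,\quad j\le6 .
$$

Their number is at most $1+C(n/t)\int_0^\rho\log(1/a)\,da\le Ctn$. Including them in $V_t(x)$ proves (13), and we may take $C_1\ge2$.

The sum of the eigenvalues beyond the first $\dim V_t(x)$ is at most $\mathbb E[\operatorname{dist}(\Psi,V_t(x))^2\mid x]$. For $i\ge2C_1$, choose $t=i/(2C_1n)$. That sum is then at least $i\lambda_i/2$, and the claim follows. For $i<2C_1$, use (7) and $|\hat f|\le CL^2\le Cn^2$ to get $\mathbb E\operatorname{tr}Q\le C\varepsilon^2n^5$. ∎

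**The bound.** As in [2], we bound $h(y\mid x)$ with a Gaussian density whose covariance depends on $x$. Since $y$ is white Gaussian with variance at least $1$, we have $h(y)\ge n\log(\pi e)$. By Lemma 2, $h(y\mid x)=h(\Psi+\mathbf e\mid x)$, where $\mathbf e=(e_k)_{k\in\mathcal S}$.

For $\tau>0$, use the auxiliary covariance $B=(1+\tau)(\sigma_e^2+Q/\tau)$. Without any independence assumption,

$$
(\Psi+\mathbf e)^*B^{-1}(\Psi+\mathbf e)\le\sigma_e^{-2}\,\mathbf e^*\mathbf e+\Psi^*(\tau\sigma_e^2+Q)^{-1}\Psi .
$$

Entropy is at most cross-entropy, and $s/(1+s)\le\log(1+s)$. Hence

$$
h(y\mid x)\le n\log\big(\pi e(1+\tau)\sigma_e^2\big)+2\sum_i\mathbb E\log\Big(1+\frac{\lambda_i}{\tau\sigma_e^2}\Big).
$$

By Jensen's inequality and Lemma 3, the last sum is at most

$$
n\int_0^\infty\log\Big(1+\frac{C\varepsilon^2\,\mathrm{SNR}}{\tau\,t^{37}}\Big)dt\le Cn\Big(\frac{\varepsilon^2\,\mathrm{SNR}}{\tau}\Big)^{1/37}.
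$$

Choose $\tau=(\varepsilon^2\,\mathrm{SNR})^{1/38}$. On the tapered link, $\varepsilon^2\,\mathrm{SNR}=N^2(\mathrm{SNR}/S_1)^3$ with $N\le2+\pi$. Since $3/38>1/13$, we have proved the following.

**Theorem 1.** *Consider the band-limited model (2) with the tapered profile (3). If $L_*\le L\le\nu^{-\chi}$, $n\ge L$ and $1\le\mathrm{SNR}\le S_*$, then all $K$ channels simultaneously achieve*

$$
R\ge\log(1+\mathrm{SNR})-C\Big(\frac{\mathrm{SNR}}{S_*}\Big)^{1/13}-\frac{C}{\sqrt{\mathrm{SNR}}}. \tag{15}
$$

*In particular, $\mathrm{SNR}=S_*$ gives (1).*

For tightness we recall the result of [7,8]. Suppose a signal of $Kn$ complex modes evolves under a flow that preserves energy and volume, while independent white Gaussian noise of total variance $\sigma^2$ per mode is added. Then

$$
h(\text{output}\mid\text{input})\ge Kn\log(\pi e\sigma^2). \tag{16}
$$

This follows from the entropy power inequality at each split step, and passes to the continuous limit by upper semicontinuity of entropy at bounded power. It bounds the average rate per channel in (2) by $\log(1+\mathrm{SNR})$, for all codes and even with joint detection. Theorem 1 therefore gives the per-channel capacity of the tapered link within a constant for $1\le\mathrm{SNR}\le S_*$, and within $o(1)$ for $1\ll\mathrm{SNR}\ll S_*$.

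## 3. Comparison and results

We now derive an upper bound on $R$ that holds for Gaussian inputs and every receiver. It applies to both links under (5), with $n$ sufficiently large in terms of $L$. Let $x'$ denote the inputs of the other channels, so that

$$
I(x;y)=I(x,x';y)-I(x';y\mid x).
$$

**The first term.** By (16) and $v(L)\le2$, we have $h(Y\mid x,x')\ge Kn\log(\pi e\sigma^2/2)$. By Lemma 2, the coordinates outside $\mathcal S$ have conditional entropy at most $(K-1)n\log(C\sigma^2)$. Subadditivity gives $h(y\mid x,x')\ge n\log\sigma^2-Cn$, and so

$$
I(x,x';y)\le n\log\mathrm{SNR}+Cn. \tag{17}
$$

**The second term.** Reflecting frequencies if necessary, assume that a neighbor occupies $(\frac12,\frac32)$. Consider the intervals

$$
J_0=[-0.01,0.01],\quad J_1=[0.25,0.35],\quad J_2=[0.89,0.91],\quad J_3=[1.15,1.25].
$$

Let $s$ be the input on $J_2$. We isolate a term linear in $s$ by the standard decoupling device of taking differences over independent copies.

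Draw two independent copies of the input on $J_1$, and two of the input on $J_3$. Run the channel on the four combinations, with all other inputs shared and with independent noise. Call the outputs $y^{ij}$, and let $W$ comprise all these inputs except $s$. The outputs are independent given $(s,W)$, so

$$
I\big(s;(y^{ij})_{i,j}\mid W\big)\le\sum_{i,j}I(s;y^{ij}\mid W)\le4\,I(x';y\mid x). \tag{18}
$$

Let $Z$ be the restriction of $y^{11}-y^{12}-y^{21}+y^{22}$ to $J_0$. A term of $\Phi$ survives in $Z$ only if it has an index in $J_1$ and an index in $J_3$. If it also depends on $s$, it has exactly one index in each of $J_1,J_2,J_3$. The condition $p+q-r\in J_0$ then forces the conjugated index $r$ into $J_3$. By Lemma 2,

$$
Z=Gs+(\text{a function of }W)+\tilde e,\qquad \mathbb E\,\tilde e^*\tilde e\le Cn\sigma^2,
$$

$$
G_{km}=\frac{2i\varepsilon}{n}\sum_a\hat f\big(a(m-k)\big)\,U_{k+a}\bar V_{m+a},\qquad k\in J_0,\ m\in J_2 .
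$$

Here $U$ and $V$ are the differences of the two copies on $J_1$ and $J_3$, extended by zero. We claim that

$$
\mathbb E\operatorname{tr}G^*G\ge c_0\varepsilon^2n,\qquad \mathbb E\operatorname{tr}(G^*G)^2\le C\varepsilon^4n, \tag{19}
$$

with a constant $c_0>0$.

For the first bound, every $a\in[0.28,0.32]$ contributes for all $k,m$, and $a(m-k)$ then covers $[0.26,0.28]$. Passing to a Riemann integral as $n\to\infty$, it suffices that $\int_{0.26}^{0.28}|\hat f|^2\ge c$. The knots in (4) move apart as $L\to\infty$, so the cross terms in this integral tend to zero by the Riemann–Lebesgue lemma. The diagonal terms give a positive constant independent of $L$.

For the second bound, all arguments of $\hat f$ lie in $[0.2,0.4]$, where $|\hat f|\le C$. Expanding $G_{k_1m_1}\bar G_{k_2m_1}G_{k_2m_2}\bar G_{k_1m_2}$ gives a sum over the eight indices $k_1,k_2,m_1,m_2,a_1,\dots,a_4$, with coefficients $O(\varepsilon^4n^{-4})$. There are two Gaussian pairings for each of $U$ and $V$.

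- For $U$, either $a_1=a_4$ and $a_2=a_3$, or $k_1+a_1=k_2+a_2$ and $k_2+a_3=k_1+a_4$.
- For $V$, either $a_1=a_2$ and $a_3=a_4$, or $m_1+a_1=m_2+a_4$ and $m_2+a_3=m_1+a_2$.

Each of the four combinations imposes three independent constraints and leaves $O(n^5)$ terms. This proves (19).

Let $\ell_i$ be the eigenvalues of $G^*G$, and call $i$ *strong* if $\ell_i\ge c_0\varepsilon^2/2$. By (19) and Cauchy–Schwarz, the expected number of strong indices is at least $cn$.

Given $W$, pass to the singular vectors of $G$. The coordinates of $s$ remain independent standard Gaussians. A strong coordinate can be estimated from $Z$ with mean square error $d_i/\ell_i$, where $d_i=\mathbb E[|\tilde e_i|^2\mid W]$. The Gaussian rate–distortion bound gives

$$
I(s;Z\mid W)\ge\mathbb E\sum_{\text{strong }i}\log\frac{\ell_i}{d_i}
\ge\mathbb E\sum_{\text{strong }i}\Big(\log\frac{c_0\varepsilon^2}{2\sigma^2}-\frac{d_i}{\sigma^2}\Big).
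$$

When $\varepsilon\ge\sigma$, this is at least $cn\log(\varepsilon^2/\sigma^2)-Cn$. Combining it with (17) and (18), and writing $\log^+=\max(\log,0)$, we obtain the upper bound.

**Theorem 2.** *Consider the model (2) on the flat or the tapered link, with independent standard Gaussian inputs. Under (5), for all sufficiently large $n$,*

$$
R\le\log\mathrm{SNR}-c\log^+\!\big(\nu^2N^2\,\mathrm{SNR}^3\big)+C. \tag{20}
$$

Within the range (5), the Gaussian-input rate of the flat link thus leaves the Shannon curve by an SNR of order $(\nu L)^{-2/3}$. On the tapered link, when $S_1\ll S_2$, Theorems 1 and 2 show that it leaves at an SNR of order exactly $\nu^{-2/3}$.

**Corollary.** *Suppose $L\ge L_*$, $L(\log L)^{2/3}\le\nu^{-1/9}$ and $n$ is sufficiently large. In the model (2), the tapered link achieves*

$$
R\ge\tfrac23\log(1/\nu)-C .
$$

*The flat link, with Gaussian inputs and any power not exceeding the peak power used on the tapered link, has*

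$$
R\le\tfrac23\log(1/\nu)-c\log L+C .
$$

*Proof.* Take $\chi=1/9$. The condition on $L$ is equivalent to $S_1\le S_2$, so Theorem 1 with $\mathrm{SNR}=S_1$ gives the first claim.

The peak power used is $\nu N(1+2\Lambda)S_1\le11\nu(1+\Lambda)S_1$. The flat link therefore has $\mathrm{SNR}\le11S_1$. We may take $c\le1/3$ in (20), which makes its right side nondecreasing in the SNR. Evaluating it at $11S_1$ with $N=1+\alpha L$ gives the second claim for $\mathrm{SNR}\ge1$. For $\mathrm{SNR}<1$, Eq. (16) gives $R\le K\log2$. ∎

Finally we express the gain as distance, following [2]. A residual nonlinear noise that is treated as white, with the customary variance proportional to $LP^3$, gives a noise-to-signal ratio of order $\nu L/\varepsilon+\varepsilon^2L$. Up to an additive constant, the peak rate is then

$$
R_0=\tfrac23\log(1/\nu)-\log L .
$$

Removing a fixed fraction of that noise, such as the 6 dB removed in [2], changes only the constant. This formula serves for comparison and was not used in the proofs.

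The first branch of (1) equals $R_0+\log L$, and the second equals $\frac65R_0-\frac45\log\log L$. At a target rate $R=\theta\log(1/\nu)$ with fixed $0<\theta<2/3$, the reach thus exceeds the one given by $R_0$ by a factor of at least $e^{R/6-O(\log R)}$ as $\nu\to0$.

## 4. Conclusions

In the band-limited scalar model at low noise, a tapered power profile supports a per-channel rate that does not fall with distance up to $L\approx\nu^{-1/9}$. At larger distances, up to $\nu^{-\chi}$ with $\chi<2/3$, it supports $6/5$ of the customary peak rate to leading order. The factor of two in reach found in [2] is replaced by an unbounded factor. For Gaussian codebooks at the peak power considered, perfectly distributed amplification is suboptimal by an unbounded number of bits.

These are scaling results. The links simulated in [2] have $\nu\approx2\times10^{-9}$ and $L$ of order $10^4$, which is outside the distance-independent range, and we claim no numerical gain for them. The proof uses a uniformly loaded band with no propagation outside it, and Theorem 2 does not cover shaped inputs. We do not know whether the second branch of (1) is optimal.
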